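\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of a spatial uniformity estimate for
reaction-diffusion PDE's in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminzare and Sontag bounded the gradient of a solution of a reaction-diffusion
system on an interval, with diagonal diffusion and Neumann boundary conditions,
in a sine-weighted $L^1$ norm. Their exponential rate is a matrix measure formed
from the reaction Jacobian and the first Dirichlet eigenvalue. This note proves
the same estimate from a reflection, Sturm's Wronskian identity and the
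fundamental theorem of calculus, without third derivatives or a Lipschitz
hypothesis. We take the time derivative of the solution to be integrable on
compact rectangles. This is automatic when the solution and the reaction term
are continuous, and an example shows that some joint regularity in space and
time is necessary.
\end{abstract}

\section{Introduction}

Contraction theory compares the trajectories of a dynamical system with one
another, and so gives information about long-time behavior even when no attractor
is known. Its basic quantity is the matrix measure, or logarithmic norm, of the
Jacobian; see \cite{Soderlind} for its history and \cite{LS} for its use in
control theory. The measure depends on the norm, and a system may pass the test
in one norm while failing it in another.

For a reaction-diffusion system $\partial_tu=F(u,t)+D\Delta u$, it is natural to
compare the values of a single solution at different places. Turing
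\cite{Turing} discovered that diffusion can drive these values apart. In the
opposite direction, Conway, Hoff and Smoller \cite{CHS} showed that sufficiently
strong diffusion makes solutions spatially uniform. Arcak \cite{Arcak} obtained a
criterion in weighted $L^2$ norms, which was later placed in a general Hilbert
space theory \cite{CJB}. Non-Euclidean norms appear in \cite{CHKO}, on $L^1$
contraction for certain cooperative systems, and in \cite{AS13}, on weighted
$L^p$ contraction. The main theorem of Aminzare and Sontag
\cite[Theorem~5]{AS} is an $L^1$ criterion for uniformity on an interval. Its
proof goes through a contraction theorem for Dirichlet problems, based on
logarithmic Lipschitz constants of operators on function spaces.

Here we give a direct proof of that theorem. After the solution is reflected at
the endpoints, the difference $u(\omega+h,t)-u(\omega-h,t)$ vanishes at both ends
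of the interval. We multiply its equation by its sign and by a sine, and
integrate. The diffusion term and the reaction term each have the right sign, by
a one-line computation.

The estimate, the sine weight and the idea of passing to Dirichlet conditions all
come from \cite{AS}. The tools are classical. Our Lemma~\ref{lem:diffusion} is a
weighted one-dimensional form of Kato's inequality \cite{Kato}, and its proof
uses the identity behind Sturm's comparison theorem \cite{Sturm}. Testing against
the first eigenfunction is Kaplan's method \cite{Kaplan}. Working on intervals of
constant sign, and comparing a solution with its translates, are familiar from
scalar conservation laws \cite{Quinn,Kruzhkov}. What we contribute is the short
route to the theorem that results from combining them.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:motivation} recalls
an example. The theorem and its entire proof are in Section~\ref{sec:main}. The
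Appendix concerns only the definition of a solution.

\section{Preliminaries}\label{sec:prelim}

Let $Q=\diag(q_1,\dots,q_n)$ with all $q_i>0$, and write
$\|x\|_{1,Q}=\sum_iq_i|x_i|$ for $x\in\R^n$. The induced norm of a matrix
$B=[b_{ij}]$ is $\max_j\sum_iq_i|b_{ij}|/q_j$, so its matrix measure is
\begin{equation}\label{eq:measure}
M_{1,Q}[B]:=\lim_{s\to0^+}\frac{\|I+sB\|_{1,Q}-1}{s}
=\max_j\Big(b_{jj}+\sum_{i\ne j}\frac{q_i}{q_j}\,|b_{ij}|\Big).
\end{equation}

A prime denotes differentiation in the space variable $\omega\in[0,L]$. Put
\[
\lambda=\frac{\pi^2}{L^2},\qquad \phi(\omega)=\sin\frac{\pi\omega}{L},\qquad
\|v\|_{1,\phi,Q}=\int_0^L\phi(\omega)\,\|v(\omega)\|_{1,Q}\,d\omega .
\]
Thus $\phi\ge0$ on $[0,L]$ and $\phi''=-\lambda\phi$.

We set $\sgn0=0$. For a real function $f\in C^1[0,\tau]$,
\begin{equation}\label{eq:ftc}
|f(\tau)|-|f(0)|=\int_0^\tau\sgn(f)\,\dot f\,dt .
\end{equation}
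Indeed, $|f|$ is Lipschitz, and its derivative is $\sgn(f)\dot f$ wherever it
exists, since a zero of $f$ is a minimum of $|f|$.

\section{Motivation}\label{sec:motivation}

The enzyme binding model studied in \cite{AS13,AS} has states
$(x,y)\in[0,\infty)\times[0,S_Y]$, diffusion matrix $D=\diag(d_1,d_2)$ and
reaction Jacobian
\[
J_F=\begin{pmatrix}-\delta-a&b\\ a&-b\end{pmatrix},\qquad
a=k_2(S_Y-y)\ge0,\quad b=k_1+k_2x>0,
\]
where all parameters are positive. As observed in \cite{AS}, no diagonally
weighted Euclidean measure of $J_F-\lambda D$ is negative at all states, because
$b$ is unbounded. In the column sums \eqref{eq:measure}, however, $a$ and $b$
cancel:
\[
M_{1,I}[J_F-\lambda D]=-\min\{\delta+\lambda d_1,\ \lambda d_2\}<0 .
\]
The theorem below turns such a bound into exponential decay of the gradient.

\section{Convergence to uniform solutions in PDEs}\label{sec:main}

We consider the system
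\begin{equation}\label{eq:pde}
\partial_tu=F(u,t)+Du''\quad\text{on }[0,L]\times[0,T),\qquad
u'(0,t)=u'(L,t)=0,
\end{equation}
where
\begin{itemize}
\item $0<T\le\infty$, and $D=\diag(d_1,\dots,d_n)$ with all $d_i\ge0$;
\item $V\subseteq\R^n$ is convex, and $F\colon V\times[0,T)\to\R^n$ is
differentiable in its first argument, with Jacobian $J_F(x,t)$.
\end{itemize}

\begin{definition}\label{def:solution}
A \emph{solution} is a function $u\colon[0,L]\times[0,T)\to V$ such that:
\begin{enumerate}
\item $u(\omega,\cdot)$ is $C^1$ on $[0,T)$ for every $\omega$;
\item $u(\cdot,t)$ is $C^2$ on $[0,L]$ for every $t$;
\item \eqref{eq:pde} holds at every point;
\item $\partial_tu$ is integrable on $[0,L]\times[0,\tau]$ for every $\tau<T$.
\end{enumerate}
\end{definition}

Conditions 1--3 are those of \cite[Definition~4]{AS}. They imply that $u$ and
$\partial_tu$ are measurable, since $u$ is continuous in each variable.
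Condition~4 is obvious when $\partial_tu$ is continuous.
Remark~\ref{rem:regularity} explains why it loses nothing relative to \cite{AS}.

\begin{theorem}[Aminzare and Sontag]\label{thm:main}
Let $Q$ be a positive diagonal matrix for which
\[
c=\sup_{t\in[0,T)}\ \sup_{x\in V}\
M_{1,Q}\Big[J_F(x,t)-\frac{\pi^2}{L^2}D\Big]
\]
is finite. Then every solution $u$ of \eqref{eq:pde} satisfies
\begin{equation}\label{eq:main}
\|u'(\cdot,t)\|_{1,\phi,Q}\le e^{ct}\,\|u'(\cdot,0)\|_{1,\phi,Q}
\qquad\text{for all }t\in[0,T).
\end{equation}
\end{theorem}

The proof uses one lemma for the diffusion and one for the reaction.

\begin{lemma}\label{lem:diffusion}
If $z\in C^2[0,L]$ is real and $z(0)=z(L)=0$, then
\[
\int_0^L\phi\,\sgn(z)\,(z''+\lambda z)\,d\omega\le0 .
\]
\end{lemma}

\begin{proof}
The integrand is bounded, and vanishes outside the open set $\{z\ne0\}$. This set
is a countable disjoint union of intervals $(a,b)$ with $z(a)=z(b)=0$, so it is
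enough to treat one of them. Replacing $z$ by $-z$ if necessary, we have $z>0$ on
$(a,b)$. Then $z'(a)\ge0\ge z'(b)$, and
\[
\int_a^b\phi\,(z''+\lambda z)\,d\omega
=\big[\phi z'-\phi'z\big]_a^b=\phi(b)z'(b)-\phi(a)z'(a)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reaction}
If $G\colon V\to\R^n$ is differentiable and $M_{1,Q}[J_G]\le0$ on $V$, then
\[
\sum_iq_i\sgn(x_i-y_i)\,\big(G_i(x)-G_i(y)\big)\le0
\qquad\text{for all }x,y\in V.
\]
\end{lemma}

\begin{proof}
Let $z=x-y$ and $\sigma_i=\sgn z_i$. Apply the mean value theorem to the scalar
function $\sum_iq_i\sigma_iG_i$ on the segment from $y$ to $x$. With $[b_{ij}]$
the Jacobian of $G$ at a suitable point of the segment, the sum equals
\[
\sum_{i,j}q_i\sigma_ib_{ij}z_j
\le\sum_j\Big(q_jb_{jj}+\sum_{i\ne j}q_i|b_{ij}|\Big)|z_j|\le0,
\]
by \eqref{eq:measure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend $u$ to an even, $2L$-periodic function of $\omega$. By the Neumann
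condition, the extension is $C^2$ in $\omega$ and satisfies the PDE on the whole
line. For $h>0$ put
\[
u^\pm(\omega,t)=u(\omega\pm h,t),\qquad w=e^{-ct}\,(u^+-u^-).
\]
Since $u$ is symmetric about $0$ and about $L$, we have $w(0,t)=w(L,t)=0$. The
map $G(x,t)=F(x,t)-\lambda Dx-cx$ satisfies $M_{1,Q}[J_G]\le0$, and
\[
\partial_tw=D\,(w''+\lambda w)+e^{-ct}\big(G(u^+,t)-G(u^-,t)\big).
\]
Multiply the $i$th equation by $q_i\phi\sgn(w_i)$, sum over $i$, and integrate
over $[0,L]$. For every $t$, the first term on the right contributes at most $0$
by Lemma~\ref{lem:diffusion}, and so does the second by
Lemma~\ref{lem:reaction}. Hence, for $\tau<T$, \eqref{eq:ftc} and Fubini's
theorem give
\[
\|w(\cdot,\tau)\|_{1,\phi,Q}-\|w(\cdot,0)\|_{1,\phi,Q}
=\int_0^\tau\!\!\int_0^L\sum_iq_i\,\phi\,\sgn(w_i)\,\partial_tw_i\,
d\omega\,dt\le0 .
\]
(Fubini's theorem applies because $\partial_tu$, hence $u$, hence $\partial_tw$,
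is integrable on this rectangle.) Divide by $2h$ and let $h\to0$. At $t=0$ and at
$t=\tau$, the quotient $w/2h$ tends to $e^{-ct}u'$ uniformly in $\omega$, which
proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Although $\phi$ vanishes at the endpoints, \eqref{eq:main} controls the solution
on the whole interval. Since $\min\{\omega,L-\omega\}\le\frac L2\phi(\omega)$,
integrating outward from the midpoint gives, for any $C^1$ function $f$,
\begin{equation}\label{eq:midpoint}
\int_0^L\|f(\omega)-f(L/2)\|_{1,Q}\,d\omega
\le\int_0^L\min\{\omega,L-\omega\}\,\|f'(\omega)\|_{1,Q}\,d\omega
\le\frac L2\,\|f'\|_{1,\phi,Q}.
\end{equation}
So if $c<0$ and $T=\infty$, then $u(\cdot,t)-u(L/2,t)\to0$ exponentially in
$L^1(0,L)$.
\end{remark}

\begin{remark}
The proof in \cite{AS} differentiates \eqref{eq:pde} in $\omega$ and applies the
Dirichlet contraction theorem of that paper. The latter rests on a Gronwall lemma
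for Dini derivatives and on two estimates of logarithmic Lipschitz constants. The
estimate for the diffusion requires a study of $\Delta|z|$ and a dominated
convergence argument over seven subsets of the domain. A second argument,
sketched in \cite{AS}, passes to the limit from a theorem on line graphs.

None of these steps is needed above. Identity \eqref{eq:ftc} is used along each
line $\omega=\text{const}$, so the norm is never differentiated. The zeros of
$w_i$ enter only as endpoints in Lemma~\ref{lem:diffusion}, so the absolute value
need not be smoothed either. We have also not used the hypotheses of \cite{AS}
that $u(\cdot,t)$ is $C^3$ and that $F$ is globally Lipschitz. The second of
these fails for the model in Section~\ref{sec:motivation}.
\end{remark}

\begin{remark}\label{rem:regularity}
Condition~4 is not listed in \cite{AS}, but some condition linking $\omega$ and
$t$ has to be understood there. Under conditions 1--3 alone, \eqref{eq:main} is
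false even for the heat equation; see the Appendix. The proof in \cite{AS}
supplies the link through its Lemma~3, whose hypotheses make
$t\mapsto u'(\cdot,t)$ a $C^1$ curve in the weighted norm. The other customary
convention is that solutions are jointly continuous. By the next proposition,
Theorem~\ref{thm:main} covers both readings. (The Lipschitz vector fields of
\cite{AS} are of course continuous.)
\end{remark}

\begin{proposition}\label{prop:regularity}
Let $u$ satisfy conditions 1--3. Then condition~4 holds in each of the following
cases:
\begin{enumerate}
\item[(a)] $t\mapsto u'(\cdot,t)$ is locally Lipschitz, for instance $C^1$, with
respect to $\|\cdot\|_{1,\phi,Q}$;
\item[(b)] $u$ and $F$ are jointly continuous.
\end{enumerate}
\end{proposition}

The proof is standard, and is given in the Appendix for completeness.

\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop:regularity}}

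Fix $0<\tau<T$.

(a) Apply \eqref{eq:midpoint} to $f=u(\cdot,t)-u(\cdot,s)$. Since $u(L/2,\cdot)$
is $C^1$, we get $\int_0^L\|f\|_{1,Q}\,d\omega\le C|t-s|$ for $s,t\in[0,\tau]$.
By Fatou's lemma, $\int_0^L\|\partial_tu(\omega,t)\|_{1,Q}\,d\omega\le C$ for
every $t\in[0,\tau]$.

(b) Extend $u$ evenly and periodically as before, and fix $i$. Write $z=u_i$,
$d=d_i$ and $f=F_i(u,t)$, so that $\partial_tz=dz''+f$. Let $a_m$ and $f_m$ be
the Fej\'er means, in $\omega$, of $z(\cdot,0)$ and $f$. These are finite cosine
sums, and $a_m'$ is bounded independently of $m$. By Fej\'er's theorem and
uniform continuity, $a_m\to z(\cdot,0)$ and $f_m\to f$ uniformly on
$\R\times[0,\tau]$. Solve
\[
\partial_tp_m=dp_m''+f_m,\qquad p_m(\cdot,0)=a_m,
\]
one cosine mode at a time.

Suppose that $\epsilon$ exceeds both $\sup|a_m-z(\cdot,0)|$ and $\sup|f_m-f|$.
Then $y=\epsilon(1+t)\pm(z-p_m)$ is continuous, periodic and initially positive,
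and $\partial_ty>dy''$. It stays positive, since at an earliest zero we would
have $\partial_ty\le0\le y''$. Therefore $p_m\to z$ uniformly.

Multiplying the equation for $p_m$ by $\partial_tp_m$, integrating by parts, and
using $2f_m\partial_tp_m\le f_m^2+(\partial_tp_m)^2$, we find
\[
\int_0^\tau\!\!\int_0^L(\partial_tp_m)^2
\le\int_0^\tau\!\!\int_0^Lf_m^2+d\int_0^L(a_m')^2\le C,
\]
with $C$ independent of $m$. By the Cauchy--Schwarz inequality, the same bound
holds for the difference quotients $(p_m(\cdot,t+s)-p_m(\cdot,t))/s$ on
$[0,L]\times[0,\tau-s]$. Let $m\to\infty$ and then $s\to0^+$. Fatou's lemma gives
$\int_0^\tau\!\int_0^L(\partial_tz)^2\le C$. \qed

\subsection*{Conditions 1--3 alone do not imply the estimate}

Take $n=1$, $V=\R$, $F=0$ and $D=1$. We use the classical dipole solution
$k(\omega,t)=\omega\,t^{-3/2}e^{-\omega^2/(4t)}$ of the heat equation. Set
$u(\omega,0)=0$ and
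\[
u(\omega,t)=\sum_{m\in\mathbb Z}(-1)^m\,
k\big(\omega-(m+\tfrac12)L,\ t\big)\qquad(t>0).
\]
For $t>0$ this is a smooth solution of the heat equation. It is symmetric about
$0$ and about $L$, so it satisfies the Neumann condition.

Fix $\omega$. At most one summand has first argument $0$, and that summand
vanishes for all $t$. The other arguments are bounded away from $0$, so
$u(\omega,t)$ and $\partial_tu(\omega,t)$ tend to $0$ exponentially fast in $1/t$
as $t\to0^+$. Thus conditions 1--3 hold, including at $t=0$, and every
$u(\cdot,t)$ is $C^\infty$. But $u'(L/2,t)=t^{-3/2}+o(1)$. For small $t>0$ the
left side of \eqref{eq:main} is therefore positive, while the right side is zero.

\end{document}
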